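# Valid Wild Bootstraps for Least Absolute Relative Error Regression of a Positive Response: Application to Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel least absolute relative error (LARE) estimator of Laksaci, Almanjahi and Rachdi comes with a bandwidth selector based on Mammen's wild bootstrap. We ask which wild bootstraps reproduce the law of this estimator. The regressor takes values in a semi-metric space. The response is positive, with moments of all positive and negative orders and a smooth positive density near the regression. We show that Mammen's scheme is inconsistent for every such noise law. Among smooth rules that resample each relative residual separately around an accurate pilot, we give necessary and sufficient conditions for validity. They exclude every rule whose probabilities do not depend on the residual. Valid two-point rules exist, and their slopes at zero must be $1\pm\varphi$, where $\varphi$ is the golden ratio. None of them reproduces the second-order smoothing bias for all noise laws, but an explicit three-point rule does. For a smooth finite-dimensional model with nonzero leading bias and an oversmoothed pilot, this rule selects a bandwidth that is asymptotically optimal on an interior region.

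**Keywords:** functional data; nonparametric regression; relative error; wild bootstrap; kernel method; bandwidth selection

## 1. Introduction

A kernel predictor needs a bandwidth and a measure of its error. The wild bootstrap supplies both, provided that the resampling suits the loss function. In this paper we determine how to resample for the least absolute relative error.

This loss was studied for linear models in [2], and a variant for multiplicative models in [3]. Its minimizer is a median weighted by the inverse response [4,5]. For functional regressors, the squared relative error was treated in [6]. Laksaci, Almanjahi and Rachdi [1] introduced the kernel LARE estimator and stated an almost complete convergence rate. They also proposed a wild bootstrap bandwidth selector, without theory. It loses to cross-validation in all eight of their simulation settings.

The wild bootstrap goes back to [7], and the two-point multiplier used in [1] is that of Mammen [8]. For mean regression, it was combined with an oversmoothed pilot in [9], while bootstrap bandwidth selection was studied in [10]. The functional version was proposed in [11], and its distributional validity was studied in [12]. The closest results to ours are those of Feng, He and Hu [13], extended in [14]. They showed that linear quantile regression calls for different multipliers, which preserve the error density at zero. Their multipliers remain independent of the data, and their model has no smoothing bias. One can also perturb the criterion or its gradient [3,15], but those methods are not designed to estimate a smoothing bias.

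The LARE score has a jump, like a quantile score, and a varying modulus, like a least squares score. The two features together rule out independent multipliers. For positive responses, under the smoothness, moment and pilot assumptions of Section 3, we prove the following.

- The scheme of [1] underestimates the regression by a fixed factor, for every noise law (Theorem 1).
- A smooth wild rule is valid if and only if it satisfies three explicit identities. It also reproduces the second-order bias if and only if a fourth condition holds (Theorems 2 and 3).
- The smallest number of resampling points is two for the first property and three for the second (Corollary 1).
- In smooth finite-dimensional models with nonzero leading bias, the three-point rule selects an asymptotically optimal bandwidth on an interior region (Theorem 4).

Theorem 2 also gives, under these assumptions, the asymptotic normality left open in [1]. We know of no earlier validity theory for a wild bootstrap under this loss.

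Section 2 defines the estimator and the rules, and Section 3 states the main results. Section 4 treats the pilot and the bandwidth. Section 5 works out two examples and Section 6 concludes. All proofs are in Appendix A.

## 2. LARE Regression and Its Wild Resampling

Let $(T_i,S_i)$, $i\le n$, be independent copies of $(T,S)\in\mathcal X\times(0,\infty)$, where $\mathcal X$ has a semi-metric $N$ and $\mathbb E[S^{-1}\mid T]<\infty$. Fix $x\in\mathcal X$. For a kernel $M$ and a bandwidth $m$, put $M_i=M(N(x,T_i)/m)$ and $W_i=M_i/\sum_lM_l$. The regression and its estimator are

$$RER(x)=\arg\min_s\mathbb E\Big[\Big|\frac{S-s}{S}\Big|\ \Big|\ T=x\Big],\qquad \widehat{RER}_m(x)=\arg\min_s\sum_iW_i\Big|\frac{S_i-s}{S_i}\Big| .$$

We always take the smallest minimizer. Write $\theta=\log RER$, $\hat\theta_m=\log\widehat{RER}_m$ and $Z=\log S-\theta(T)$, and set

$$\operatorname{sg}(z)=\mathbb 1_{z>0}-\mathbb 1_{z\le0},\qquad \psi(z)=e^{-z}\operatorname{sg}(z).$$

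If $Z$ has no atom at zero, differentiating the two convex criteria gives

$$\mathbb E[\psi(Z)\mid T]=0,\qquad \hat\theta_m(x)\le y\iff\sum_iW_iS_i^{-1}\operatorname{sg}(\log S_i-y)\le0. \tag{1}$$

Let $\widetilde{RER}=e^{\tilde\theta}$ be a pilot estimator, with residuals $\hat Z_i=\log S_i-\tilde\theta(T_i)$. A star marks a quantity computed from the bootstrap sample, and $\mathbb P^*$ is probability given the data. Put $\varphi=(1+\sqrt5)/2$. The scheme of [1, Section 4.2] is

$$S_i^*=\widetilde{RER}(T_i)+V_i\big(S_i-\widetilde{RER}(T_i)\big),\qquad \mathbb P(V_i=\varphi)=\frac1{\varphi\sqrt5},\quad \mathbb P\Big(V_i=-\frac1\varphi\Big)=\frac{\varphi}{\sqrt5}, \tag{2}$$

with independent $V_i$. We read Step 4 of [1] with a plus sign, as in [11]. If some $S_i^*$ of positive weight vanishes, the bootstrap estimator is set to zero.

We consider the following family of scale-equivariant schemes.

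**Definition 1.** A *wild rule* consists of a finite measure space $(J,\mu)$, branches $w_j\in C^3(\mathbb R)$ and nonnegative weights $p_j\in C^2(\mathbb R)$, measurable in $j$, such that for some constant $A$

$$\int p_j(z)\,\mu(dj)=1,\qquad w_j(0)=0,\qquad A^{-1}\le|w_j'|\le A.$$

These functions and derivatives are locally bounded, uniformly in $j$. Given a residual $z$, the rule draws $j$ from $p_j(z)\mu(dj)$ and returns $Z^*=w_j(z)$. It is applied independently to each $\hat Z_i$, and $S_i^*=\widetilde{RER}(T_i)e^{Z_i^*}$.

We write $\mathbb E_z$ for the expectation over this draw and put $v_j=w_j'(0)$. When $J$ is finite, $\mu$ is counting measure.

A *multiplier rule* is one whose $p_j$ do not depend on $z$. For small residuals this covers every scheme $Z^*=g^{-1}(Vg(z))$ where $g$ is smooth, $g(0)=0\ne g'(0)$, and $V$ is an independent multiplier with $|V|$ bounded away from $0$ and $\infty$. The choices $g(z)=e^z-1$, $z$ and $1-e^{-z}$ multiply the additive, logarithmic and relative residual, respectively.

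If the residual has a density $h$ near zero, then $Z^*$ has the density $h^*(y)=\int(p_jh/|w_j'|)(w_j^{-1}(y))\,\mu(dj)$ near zero. Hence, for smooth $h$,

$$h^*(0)=\alpha h(0),\qquad h^{*\prime}(0)=\gamma h'(0)+\beta h(0), \tag{3}$$

where

$$\alpha=\int\frac{p_j(0)}{|v_j|}\mu(dj),\qquad \gamma=\int\frac{p_j(0)}{v_j|v_j|}\mu(dj),\qquad \beta=\int\frac1{v_j}\Big(\frac{p_j}{|w_j'|}\Big)'(0)\,\mu(dj).$$

The relevant conditions on a rule are:

- **(W1)** $\mathbb E_z\psi(Z^*)=0$ for all $z\neq0$.
- **(W2)** $\mathbb E_ze^{-2Z^*}=e^{-2z}$ for all $z$.
- **(W3)** $\alpha=1$.
- **(W4)** $\gamma=1$ and $\beta=0$.

Conditions (W1) and (W2) are the classical moment conditions of [7], applied to the score. Condition (W3) is the counterpart of the density condition of [13].

## 3. The Validity of the Wild Bootstrap

Let $B(x,m)$ be the closed ball and $\mathcal G_x(m)=\mathbb P(T\in B(x,m))$. The letters $C,C'$ denote positive constants. Put

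$$k=n\mathcal G_x(m),\qquad \delta_i=\theta(T_i)-\theta(x),\qquad \rho=k^{-1/2}+m^2+\frac{|\mathbb E[M_1\delta_1]|}{\mathbb E M_1}.$$

For an open neighborhood $\mathcal V$ of $x$, we assume the following.

**(H1)** $m\to0$ and $k\to\infty$.

**(H2)** $0\le M\le C\mathbb 1_{[0,1]}$ and $\mathbb EM_1\ge C'\mathcal G_x(m)$.

**(H3)** For $u\in\mathcal V$, the law of $Z$ given $T=u$ has a $C^2$ density $f(\cdot|u)$ on a fixed interval $[-z_0,z_0]$, with $C'\le f\le C$ and $|f'|,|f''|\le C$. The functions $\theta$, $f(z|\cdot)$ and $f'(z|\cdot)$ are $C$-Lipschitz on $\mathcal V$.

**(H4)** This conditional law is weakly continuous in $u\in\mathcal V$, and $\sup_{u\in\mathcal V}\mathbb E[e^{p|Z|}\mid T=u]<\infty$ for every $p$.

**(H5)** There are deterministic functions $\Delta=\Delta_n$ and numbers $\varepsilon=\varepsilon_n\to0$ with

$$|\Delta(x)|\le\varepsilon,\qquad \sup_{B(x,m)}|\Delta-\Delta(x)|\le\varepsilon\rho^{1/2},\qquad \frac{|\mathbb E[M_1(\Delta(T_1)-\Delta(x))]|}{\mathbb EM_1}\le\varepsilon\rho .$$

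Moreover $\mathbb P(\Omega_n)\to1$, where $\Omega_n$ is the event that $|\tilde\theta-\theta-\Delta|\le\varepsilon\rho$ at $x$ and at every $T_i\in B(x,m)$.

The noise law may depend on the regressor, and no shape is imposed on the small-ball probability. In (H5), $\Delta$ is the bias of the pilot. It may be much larger than $\rho$, but it must vary slowly. The pilot may use the same sample, and Proposition 1 verifies (H5) for the pilot of [1] in two settings.

**Theorem 1.** *Assume (H1)–(H5) and use the scheme (2). There is a constant $\lambda<1$, depending only on the law of $Z$ given $T=x$, such that*

$$\mathbb P^*\Big(\widehat{RER}{}^*_m(x)\le\lambda\,\widetilde{RER}(x)\Big)\to1\quad\text{in probability}.$$

The bootstrap absolute error therefore stays away from zero, although the true error vanishes. The basic equal-tailed bootstrap interval has coverage tending to zero.

Let $\mathcal L_n$ be the law of $\hat\theta_m(x)-\theta(x)$ given $T_1,\dots,T_n$. Let $\mathcal L_n^*$ be the law of $\hat\theta_m^*(x)-\tilde\theta(x)$ given the data. Write $d_W$ for the Wasserstein-1 distance and $d_K$ for the Kolmogorov distance. With $f_0=f(0|x)$, $f_1=f'(0|x)$ and $\tau^2=\mathbb E[e^{-2Z}\mid T=x]$, define

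$$s_n^2=\frac{\tau^2}{4f_0^2}\sum_iW_i^2,\qquad B_n=\sum_iW_i\Big\{\frac{f(0|T_i)}{f_0}\delta_i-\frac12\Big(1+\frac{f_1}{f_0}\Big)\delta_i^2\Big\},$$

$$D_n=-\frac12\Big\{(\gamma-1)\frac{f_1}{f_0}+\beta\Big\}\sum_iW_i\delta_i^2 .$$

**Theorem 2.** *Under (H1)–(H4),*

$$d_W\big(\mathcal L_n,\mathsf N(B_n,s_n^2)\big)=o_{\mathbb P}(\rho).$$

*If (H5) also holds and the wild rule satisfies (W1)–(W3), then*

$$d_W\big(\mathcal L_n^*,\mathsf N(B_n+D_n,s_n^2)\big)=o_{\mathbb P}(\rho).$$

*When $\rho=O(k^{-1/2})$, the corresponding Kolmogorov distances tend to zero in probability.*

Call a rule *fully valid* if $d_K(\mathcal L_n,\mathcal L_n^*)\to0$ in probability whenever (H1)–(H5) hold and $\rho=O(k^{-1/2})$. Call it *valid* if this holds under the additional restriction $km^4\to0$. In dimension $d$, that restriction excludes the usual optimal order $m\asymp n^{-1/(d+4)}$.

**Theorem 3.** *A wild rule is valid if and only if it satisfies (W1)–(W3). It is fully valid if and only if it satisfies (W1)–(W4). If it is valid merely for noise laws compactly supported in $(-c,c)$, then (W3) holds, and (W1) and (W2) hold on $(-c,c)$.*

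**Corollary 1.**

*(i) No multiplier rule is valid, even if the noise is restricted to an arbitrarily short interval $(-c,c)$.*

*(ii) A two-point rule is valid if and only if*

$$w_1(z)+w_2(z)=2z,\qquad p_j(z)\propto e^{w_j(z)},\qquad \{v_1,v_2\}=\{1+\varphi,\,1-\varphi\}.$$

*No two-point rule is fully valid.*

*(iii) The three-point rule with $w_j(z)=v_jz$ and $p_j(z)\propto q_j(z)e^{v_jz}$ is fully valid, where*

$$(v_1,v_2,v_3)=(2-\sqrt3,\ 2+\sqrt3,\ -1),$$

$$q_1(z)=\frac{\sinh((\sqrt3+1)z)-\sinh2z}{z},\quad q_2(z)=\frac{\sinh2z+\sinh((\sqrt3-1)z)}{z},\quad q_3=q_1+q_2, \tag{4}$$

*extended by continuity at zero.*

The simplest rule in (ii), which we call the *golden rule*, has linear branches. With $\hat U_i=S_i/\widetilde{RER}(T_i)$, it chooses

$$S_i^*=S_i\,\hat U_i^{\varphi}\quad\text{or}\quad S_i^*=S_i\,\hat U_i^{-\varphi},$$

with probabilities proportional to these two values. In (2), the golden ratio comes from matching a third moment. Here it comes from matching the density at zero.

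## 4. Smoothing Parameter Selection

Part of this section uses a finite-dimensional structure.

**(H6)** $\mathcal X=\mathbb R^d$ with the Euclidean distance, and $\int M(|s|)\,ds>0$. On $\mathcal V$, the regressor has a positive $C^2$ density $\pi_T$, and $\theta$ and $(z,u)\mapsto f(z|u)$ are $C^2$.

This covers curves identified with $d$ coefficients in a fixed basis.

### 4.1. The Pilot Estimator

**Proposition 1.** *Assume (H1)–(H4) and let $m_0\to0$. Suppose that, uniformly in $u\in B(x,m)$, (H2) holds with center $u$ and bandwidth $m_0$, and $n\mathcal G_u(m_0)\ge k^{1+a}$ for some $a>0$. Then the pilot $\widehat{RER}_{m_0}$ satisfies (H5) in each of the following cases:*

*(i) $km_0^2\to0$, in any semi-metric space, in which case one can take $\Delta=0$;*

*(ii) (H6) holds.*

### 4.2. Bootstrap Approach

Fix a closed ball $K\subset\mathcal V$ of positive radius and a deterministic grid $\mathcal M_n$. The algorithm of [1] is modified as follows.

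*Step 1:* Compute the pilot $\widehat{RER}_{m_0}$ and the residuals $\hat Z_i$.

*Step 2:* Generate the $S_i^*$ by the three-point rule (4).

*Step 3:* Choose $\hat m\in\mathcal M_n$ minimizing

$$R^*(m)=\frac1n\sum_{l:\,T_l\in K}\mathbb E^*\big|\widehat{RER}{}^*_m(T_l)-\widehat{RER}_{m_0}(T_l)\big|.$$

The target of this criterion is

$$R(m)=\frac1n\sum_{l:\,T_l\in K}\mathbb E\Big[\big|\widehat{RER}_m(T_l)-RER(T_l)\big|\ \Big|\ T_1,\dots,T_n\Big].$$

The leading bias is proportional to the function

$$b=\tfrac12\nabla^2\theta+\nabla\theta\cdot\nabla\log\big(\pi_Tf(0|\cdot)\big)-\tfrac12\Big(1+\frac{f'(0|\cdot)}{f(0|\cdot)}\Big)|\nabla\theta|^2,$$

where $\nabla^2$ is the Laplacian.

**Theorem 4.** *Assume (H3), (H4), (H6), $0\le M\le C\mathbb 1_{[0,1]}$, and $b\not\equiv0$ on $K$. Let $m_0\to0$. For some $a>0$, let $\mathcal M_n$ be a nonempty subset of $[n^{a-1/d},\,n^{-a}m_0]$ with at most $n^C$ points. For every rule satisfying (W1)–(W4), in particular for (4),*

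$$\max_{m\in\mathcal M_n}\Big|\frac{R^*(m)}{R(m)}-1\Big|\to0\qquad\text{and}\qquad\frac{R(\hat m)}{\min_{m\in\mathcal M_n}R(m)}\to1\qquad\text{almost completely}.$$

## 5. Two Worked Examples

The golden rule has $\gamma=1-\sqrt5$ and $\beta=\sqrt5$. Its bias error is therefore

$$D_n=-\frac{\sqrt5}2\Big(1-\frac{f_1}{f_0}\Big)\sum_iW_i\delta_i^2 .$$

### 5.1. Lognormal Noise

If $\log S$ is conditionally normal with variance $\sigma^2$, then (1) gives $Z\sim\mathsf N(\sigma^2,\sigma^2)$. Thus $f_1=f_0$ and $s_n^2=\frac\pi2\sigma^2e^{\sigma^2}\sum_iW_i^2$. Here $D_n=0$, so the golden rule already reproduces the bias. The scheme (2) fails for every $\sigma>0$.

### 5.2. Log-Uniform Noise

Let $T$ be uniform on $[-1,1]$, $x=0$ and $\theta(u)=u$. Let $Z$ be independent of $T$ and uniform on an interval chosen so that (1) holds. Then $f_1=0$, and up to $o_{\mathbb P}(\rho)$,

$$B_n=-\tfrac12\sum_iW_i\delta_i^2,\qquad B_n+D_n=(1+\sqrt5)B_n .$$

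The golden rule overstates the leading bias by a factor of about $3.24$. The three-point rule reproduces it.

## 6. Conclusions and Prospects

Among smooth wild rules with an accurate pilot, a valid bootstrap for LARE regression must let its probabilities depend on the residual. Two points suffice when the second-order bias is negligible, and three are needed to reproduce that bias for all noise laws.

Our results are asymptotic and concern positive responses, so they do not cover the additive Gaussian simulations of [1]. Signed responses, dependent observations, and the optimality of the selector for infinite-dimensional semi-metrics are not treated here.

## Appendix A

We use the inequalities of Bernstein, Rosenthal and Berry–Esseen for independent summands [16]. An event holds *with high probability* (w.h.p.) if its complement has probability $O(k^{-q})$ for every $q$. In Lemmas A1 and A2 and the proof of Theorem 2, the $o(\cdot)$ terms are deterministic bounds. They depend only on $\rho$, $\varepsilon$, the rule, the constants in the assumptions, and the modulus of continuity of $u\mapsto\mathbb E[e^{-2Z}\mid T=u]$. This function is continuous by (H4).

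Note that $k^{-1/2}\le\rho\to0$ and $m\le\rho^{1/2}$. All sums run over $I=\{i:T_i\in B(x,m)\}$. By Bernstein's inequality, w.h.p.

$$|I|\le2k,\qquad \max_iW_i\le C/k,\qquad C'/k\le\sum W_i^2\le C/k. \tag{A1}$$

Let $g$ be deterministic with $|g|\le C\rho^{1/2}$ on $B(x,m)$, and let $\bar g=\mathbb E[M_1g(T_1)]/\mathbb EM_1$. The same inequality, applied to $\sum M_i(g(T_i)-\bar g)$, gives w.h.p.

$$\Big|\sum W_ig(T_i)-\bar g\Big|\le\rho^{9/8}. \tag{A2}$$

Given a design satisfying (A1), let $X_i$ be independent with $|X_i|\le C$ and $\mathbb EX_i^2\le C\rho^{1/2}$. Then

$$\mathbb P\Big(\Big|\sum W_i(X_i-\mathbb EX_i)\Big|>\rho^{9/8}\Big)\le2e^{-C'k\rho^{7/4}}\le2e^{-C'k^{1/8}}. \tag{A3}$$

Finally, let $h$ have bounded $C^2$ norm near zero and let $|d|,|t|\le C\rho^{1/2}$. Taylor's formula gives

$$e^{-d}\int_0^{t-d}e^{-z}h(z)\,dz=h(0)(t-d)+\tfrac12\big(h(0)+h'(0)\big)d^2+O\big(\rho^{1/2}(\rho+|t|)\big). \tag{A4}$$

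**Proof of Theorem 1.** Put $\ell(u)=1/u$ for $u\ge1$ and $\ell(u)=-1/|u|$ for $u<1$, with $\ell(0)=-\infty$. We claim that

$$\varphi^{-1}\ell(1+\varphi t)+\varphi\,\ell(1-t/\varphi)+\ell(1+t)<0\qquad(t>-1,\ t\ne0). \tag{A5}$$

For $t>0$, we have $1+\varphi t>1+t>|1-t/\varphi|$. The left side is then less than $(\varphi^{-1}-\varphi+1)/(1+t)=0$. For $-1<t<0$, both $|1+\varphi t|$ and $1+t$ are less than $1$, while $1-t/\varphi>1$. The left side is then less than $-\varphi^{-1}+\varphi-1=0$.

Let $U$ have the law of $e^Z$ given $T=x$, and let $U^*=1+V(U-1)$. Since $\mathbb E\ell(U)=0$, integrating (A5) at $t=U-1$ gives $\mathbb E\ell(U^*)\in[-\infty,0)$. The function $\ell$ is upper semicontinuous and bounded above, so it is a decreasing limit of bounded Lipschitz functions. Hence there are such a function $g\ge\ell$ and a number $\lambda\in(0,1)$ with $\mathbb Eg(U^*/\lambda)<0$.

Put $s=\lambda\widetilde{RER}(x)$. By (H3) and (H5), uniformly in $i\in I$,

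$$S_i^*/\widetilde{RER}(x)=1+V_i(e^{Z_i}-1)+o_{\mathbb P}(1)(1+e^{Z_i}).$$

By (H4), (A1) and Chebyshev's inequality, $\sum W_ig(S_i^*/s)\to\mathbb Eg(U^*/\lambda)$ in probability. So $\sum W_i\ell(S_i^*/s)<0$ with probability tending to one. Unless some $S_i^*$ of positive weight vanishes, this sum is $-s$ times the left derivative at $s$ of the convex bootstrap criterion. In either case the estimator is below $s$. Markov's inequality gives the conditional statement. □

Theorem 2 rests on two lemmas.

**Lemma A1.** *Let the $W_i$ satisfy (A1). Let $|d_i|\le C\rho^{1/2}$ and $|B|\le C\rho$ be numbers, and let $Y_i$ be independent. Put*

$$\xi_i(t)=e^{-d_i-Y_i}\operatorname{sg}(Y_i+d_i-t),\qquad\Psi(t)=\sum W_i\xi_i(t),\qquad\hat t=\min\{t:\Psi(t)\le0\}.$$

*Suppose that, uniformly in $|t|\le\rho^{1/2}$,*

*(a) $\sum\mathbb Ee^{8|Y_i|}\le Ck$ and $\sum W_i^2\mathbb Ee^{-2Y_i}=(\tau^2+o(1))\sum W_i^2$;*

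*(b) $\sum W_i(\mathbb E\xi_i(t))^2=o(1)$;*

*(c) $\mathbb E\Psi(t)=-2f_0(t-B)+o(\rho+|t|)$.*

*Then the law of $\hat t$ is at $d_W$-distance $o(\rho)$ from $\mathsf N(B,s_n^2)$, and $\mathbb E|e^{\hat t}-1-\hat t|=o(\rho)$. If $\rho=O(k^{-1/2})$, the $d_K$-distance is $o(1)$.*

**Proof.** We have $\mathbb P(\hat t\le t)=\mathbb P(\Psi(t)\le0)$. By (a) and (b), $\operatorname{Var}\Psi(t)=4f_0^2s_n^2(1+o(1))$, and the Lyapunov ratio is $O(k^{-1/2})$. For fixed $L$, the Berry–Esseen inequality gives

$$\mathbb P(\hat t\le t)=\Phi\Big(\frac{t-B+o(\rho)}{s_n}\Big)+o(1),\qquad|t|\le L\rho . \tag{A6}$$

So the two distribution functions are at $L^1$ distance $o(\rho)$ on $[-L\rho,L\rho]$.

For large $L$ and $L\rho\le t\le\rho^{1/2}$, (c) gives $\mathbb E\Psi(t)\le-f_0t$ and $\mathbb E\Psi(-t)\ge f_0t$. Rosenthal's inequality of order $8$ then gives

$$\mathbb P(|\hat t|>t)\le C(kt^2)^{-4}\le C(\rho/t)^8 .$$

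In particular $\mathbb P(|\hat t|>\rho^{1/2})\le Ck^{-2}$. Also $|\hat t|\le1+\max|Y_i|$, so $\mathbb Ee^{8|\hat t|}\le Ck$. By Hölder's inequality,

$$\mathbb E\big[e^{|\hat t|};|\hat t|>\rho^{1/2}\big]\le Ck^{1/8-7/4}=o(\rho).$$

The tails of both laws outside $[-L\rho,L\rho]$ thus contribute at most $C\rho L^{-7}+o(\rho)$ to $d_W$. Let $L\to\infty$. The same bounds give $\mathbb E[\hat t^2;|\hat t|\le\rho^{1/2}]=O(\rho^2)$, and hence the claim on $e^{\hat t}$. If $\rho=O(k^{-1/2})$, then $s_n\asymp\rho$, and (A6) with the tail bound gives the claim on $d_K$. □

For the bootstrap, put

$$d_i=\tilde\theta(T_i)-\tilde\theta(x),\quad e_i=\Delta(T_i)-\Delta(x),\quad d_i^0=\delta_i+e_i,\quad Z_i^0=Z_i-\Delta(T_i),$$

$$H(z,y)=\mathbb E_z\big[e^{-Z^*}(\mathbb 1_{Z^*\le y}-\mathbb 1_{Z^*\le0})\big],\qquad\eta=2\varepsilon\rho+1/k=o(\rho).$$

Let $h_i$ be the density near zero, given the design, of the output of the rule applied to $Z_i^0$. It has bounded $C^2$ norm. By (3),

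$$h_i(0)=\alpha f(\Delta(T_i)|T_i),\qquad h_i'(0)=\gamma f_1+\beta f_0+o(1). \tag{A7}$$

With $Y_i=Z_i^*$ in Lemma A1,

$$\mathbb E^*\xi_i(t)=e^{-d_i}\big\{\mathbb E^*\psi(Z_i^*)-2H(\hat Z_i,t-d_i)\big\}. \tag{A8}$$

**Lemma A2.** *Assume (H1)–(H5) and take any wild rule. On the intersection of $\Omega_n$ with an event of high probability, $\sum W_i\mathbb 1_{|Z_i^0|\le\eta}=o(\rho)$ and, uniformly in $|t|\le\rho^{1/2}$,*

$$\sum W_ie^{-d_i}H(\hat Z_i,t-d_i)=\sum W_ie^{-d_i^0}\int_0^{t-d_i^0}e^{-z}h_i(z)\,dz+o(\rho).$$

**Proof.** For $|y|\le1$, $H(z,y)$ is bounded and vanishes when $|z|>A|y|$. Suppose $|z-z'|\le\eta$, $|y-y'|\le\eta$ and $|y|,|y'|\le1$. The factors $p_je^{-w_j}$ are locally Lipschitz, and the indicators change only near their thresholds. Therefore

$$|H(z',y')-H(z,y)|\le C\eta+C\chi(z,y),\qquad \chi(z,y)=\mathbb 1_{|z|\le\eta}+\int\mathbb 1_{|w_j(z)-y|\le(A+1)\eta}\,\mu(dj). \tag{A9}$$

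Condition on a design satisfying (A1), and let $|y|\le C\rho^{1/2}$. Since $|w_j'|\ge1/A$ and $f$ is bounded,

$$\mathbb E\chi(Z_i^0,y)\le C\eta,\qquad\mathbb EH(Z_i^0,y)^2\le C\rho^{1/2},\qquad\mathbb EH(Z_i^0,y)=\int_0^ye^{-z}h_i(z)\,dz.$$

Cover $[-\rho^{1/2},\rho^{1/2}]$ by a grid of mesh $1/k$. At each of its $O(k)$ points $t'$, apply (A3) to $e^{-d_i^0}H(Z_i^0,t'-d_i^0)$ and to $\chi(Z_i^0,t'-d_i^0)$. W.h.p., all these weighted sums are within $\rho^{9/8}$ of their means. In particular, the sums of $\chi$ are $o(\rho)$, which gives the first claim.

On $\Omega_n$, the pair $(\hat Z_i,t-d_i)$ is within $\eta$ of $(Z_i^0,t'-d_i^0)$ in each coordinate, where $t'$ is the grid point nearest to $t$. Now (A9) gives the second claim, because its main term is Lipschitz in $t$. □

**Proof of Theorem 2.** Condition on a design satisfying (A1), and (A2) for $\theta-\theta(x)$ and $\Delta-\Delta(x)$. Then

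$$\sum W_i\delta_i=O(\rho),\qquad\sum W_ie_i=o(\rho),\qquad|B_n|+|D_n|=O(\rho). \tag{A10}$$

*The estimator.* In Lemma A1 take $Y_i=Z_i$, with $\delta_i$ in place of $d_i$. By (1), $\hat t=\hat\theta_m(x)-\theta(x)$ and

$$\mathbb E\xi_i(t)=-2e^{-\delta_i}\int_0^{t-\delta_i}e^{-z}f(z|T_i)\,dz .$$

This is $O(\rho^{1/2})$, which gives (b). Formula (A4) gives (c) with $B=B_n$, and (H4) gives (a).

*The bootstrap.* Take $Y_i=Z_i^*$ under $\mathbb P^*$, so that $\hat t=\hat\theta_m^*(x)-\tilde\theta(x)$. We work on $\Omega_n$.

We have $e^{8|Z_i^*|}\le Ce^{8A|Z_i|}$. By (W2), $\mathbb E^*e^{-2Z_i^*}=e^{-2\hat Z_i}=(1+o(1))e^{-2Z_i}$. By Rosenthal's inequality and (H4), both $k^{-1}\sum e^{8A|Z_i|}$ and $k\sum W_i^2e^{-2Z_i}$ are w.h.p. within $k^{-1/4}$ of their means. This gives (a).

By (W1), $\mathbb E^*\psi(Z_i^*)=-\mathbb 1_{\hat Z_i=0}$. So (A8) is bounded and vanishes unless $|Z_i^0|\le C\rho^{1/2}$. By (A3), these indices have total weight $O(\rho^{1/2})$ w.h.p. This gives (b).

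By Lemma A2, the zero residuals have total weight $o(\rho)$. Combining that lemma with (A4), (A7), (A8) and $\alpha=1$, we get

$$-\tfrac12\mathbb E^*\Psi(t)=f_0t-\sum W_ih_i(0)d_i^0+\tfrac12\big((1+\beta)f_0+\gamma f_1\big)\sum W_i(d_i^0)^2+o(\rho+|t|).$$

Since $|e_i|\le\varepsilon\rho^{1/2}$, the last sum is $\sum W_i\delta_i^2+o(\rho)$. Since $f'$ is bounded and Lipschitz in $u$,

$$h_i(0)=f(0|T_i)+\omega+O(\varepsilon\rho^{1/2}),\qquad\omega=f(\Delta(x)|x)-f_0=O(\varepsilon).$$

The number $\omega$ does not depend on $i$, and $f(0|T_i)=f_0+O(\rho^{1/2})$. So (A10) gives

$$\sum W_ih_i(0)d_i^0=\sum W_if(0|T_i)\delta_i+o(\rho).$$

This is (c) with $B=B_n+D_n$, and Lemma A1 applies. □

**Proof of Theorem 3.** Sufficiency follows from Theorem 2, because $s_n\asymp k^{-1/2}$, $D_n=O(m^2)$, and $D_n=0$ under (W4).

For necessity, fix $0<c\le\infty$. Call a density $f$ *admissible* if it is smooth and compactly supported in $(-c,c)$, with $f(0)>0$ and $\int\psi f=0$. Take $T$ uniform on $[-1,1]$, $x=0$, $M=\mathbb 1_{[0,1]}$, $\theta\equiv0$ and $m=n^{-1/2}$. Let $Z$ be independent of $T$ with an admissible density. Use any pilot satisfying (H5) with $\Delta=0$, such as the true regression or $\widehat{RER}_{m_0}$ with $m_0=n^{-1/3}$.

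Put $a_1(z)=\mathbb E_z\psi(Z^*)$ and $a_2(z)=\mathbb E_ze^{-2Z^*}$. On compact sets, $a_2$ is Lipschitz, and $a_1$ is bounded and Lipschitz on each side of zero. By (A8), Lemma A2 and the law of large numbers, for fixed $t$,

$$\sqrt k\,\mathbb E^*\Psi(t/\sqrt k)=A_n-2\alpha f_0t+o_{\mathbb P}(1),\qquad k\operatorname{Var}^*\Psi(t/\sqrt k)=\sigma_*^2+o_{\mathbb P}(1),$$

where $A_n=\sqrt k\sum W_ia_1(Z_i)$ and $\sigma_*^2=\int(a_2-a_1^2)f$. Validity and the first part of Theorem 2 require

$$\mathbb P^*\big(\Psi(t/\sqrt k)\le0\big)\to\Phi(2f_0t/\tau)\quad\text{in probability}.$$

If $\sigma_*=0$, Chebyshev's inequality would force $A_n-2\alpha f_0t\to0$ for both $t=0$ and $t=1$. This is impossible, since $\alpha>0$. So $\sigma_*>0$. The $\xi_i$ are bounded, and the Berry–Esseen inequality gives

$$\Phi\big((2\alpha f_0t-A_n)/\sigma_*\big)\to\Phi(2f_0t/\tau).$$

Taking $t=0$ gives $A_n\to0$ in probability, and then $t=1$ gives $\sigma_*=\alpha\tau$.

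By the law of large numbers and the central limit theorem, $A_n\to0$ forces $a_1(Z)=0$ almost surely. Near any point of $(-c,c)$, some admissible density is positive. This proves (W1) on $(-c,c)$.

The identity $\sigma_*=\alpha\tau$ now reads $\int\zeta f=0$, where $\zeta(z)=a_2(z)-\alpha^2e^{-2z}$. Fix $z_-<0<z_+$ in $(-c,c)$. The law with masses proportional to $e^{z_-}$ and $e^{z_+}$ at these two points integrates $\psi$ to zero. It is a weak limit of admissible densities, obtained by smoothing the atoms, adding a small bump at zero and adjusting the masses. Hence

$$e^{z_-}\zeta(z_-)+e^{z_+}\zeta(z_+)=0 .$$

Letting both points tend to zero gives $\zeta(0)=1-\alpha^2=0$, which is (W3). Letting one point tend to zero gives $\zeta\equiv0$ on $(-c,c)$, which is (W2).

Finally, let the rule be fully valid. It satisfies (W1)–(W3), so Theorem 2 applies. In the same model take $\theta(u)=u$, $m=n^{-1/5}$ and the true regression as pilot. Then $\sum W_i\delta_i^2\asymp m^2\asymp s_n\asymp\rho$ with probability tending to one. Full validity therefore requires $(\gamma-1)f_1/f_0+\beta=0$. The ratio $f_1/f_0$ takes every real value over admissible densities, and (W4) follows. □

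**Proof of Corollary 1.** (i) If the $p_j$ are constant, then for $z>0$

$$\frac d{dz}\mathbb E_z\psi(Z^*)=-\int p_j|w_j'(z)|e^{-w_j(z)}\mu(dj)<0 .$$

So (W1) fails on every interval $(0,c)$.

(ii) With two branches, (W1) says that $v_1$ and $v_2$ have opposite signs and that $p_1e^{-w_1}=p_2e^{-w_2}$. Then $\mathbb E_ze^{-2Z^*}=e^{-w_1-w_2}$, so (W2) says that $w_1+w_2=2z$. The slopes are therefore $1\pm r$ with $r>1$, and $p_j(0)=1/2$. Condition (W3) becomes

$$\frac1{r+1}+\frac1{r-1}=2,\qquad\text{that is,}\qquad r^2=r+1 .$$

Thus $r=\varphi$. Then $\gamma=\frac12(\varphi^{-4}-\varphi^2)=1-\sqrt5\ne1$, so (W4) fails.

(iii) The $q_j$ are smooth, positive and even. The identity $q_3=q_1+q_2$ is (W1). Next,

$$\sum_jq_j\sinh((v_j-1)z)=-q_1\cdot zq_2+q_2\cdot zq_1=0 .$$

So $Q(z)=\sum_jq_je^{(v_j-1)z}$ is even. Since $p_j=q_je^{(v_j-1)z}/Q$, we get $\mathbb E_ze^{-2Z^*}=e^{-2z}Q(-z)/Q(z)$, which is (W2).

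At zero, $(p_1,p_2,p_3)=(\sqrt3-1,\sqrt3+1,2\sqrt3)/(4\sqrt3)$. Therefore

$$\alpha=\frac{(\sqrt3+1)+(\sqrt3-1)+2\sqrt3}{4\sqrt3}=1,\qquad\gamma=\frac{(3\sqrt3+5)+(3\sqrt3-5)-2\sqrt3}{4\sqrt3}=1 .$$

Evenness gives $p_j'(0)=(v_j-1)p_j(0)$, so $\beta=\alpha-\gamma=0$. The same formula gives $\beta=\sqrt5$ for the golden rule. □

**Proof of Proposition 1.** By (1), for $|y-\theta(v)|\le z_0$,

$$F(v,y):=\mathbb E[S^{-1}\operatorname{sg}(\log S-y)\mid T=v]=-2e^{-\theta(v)}\int_0^{y-\theta(v)}e^{-z}f(z|v)\,dz .$$

Let $F_0(u,y)$ be the mean of $F(T,y)$ with weight proportional to $M(N(u,T)/m_0)$. For $|y-\theta(u)|\le z_0/2$ we have $\partial_yF_0\le-C'$. Moreover, $F_0(u,\cdot)$ has a zero $\theta_0(u)$ within $Cm_0$ of $\theta(u)$.

Put $k_0=n\mathcal G_u(m_0)$ and $t=k^{-1/2-a/4}$. Consider the unnormalized score in (1), with center $u$ and bandwidth $m_0$, at $y=\theta_0(u)\pm t$. Its mean has sign $\mp$ and modulus at least $C'k_0t$. By Rosenthal's inequality, its central moment of order $2p$ is $O(k_0^p)$. Thus

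$$\mathbb P\big(|\hat\theta_{m_0}(u)-\theta_0(u)|>t\big)\le C_p(k_0t^2)^{-p}\le C_pk^{-ap/2}.$$

The bound persists after conditioning on one or two design points, which changes the mean by $O(1)$. A union bound over $x$ and the $T_i\in B(x,m)$ costs a factor $1+k$. So $\Omega_n$ holds w.h.p. with $\Delta=\theta_0-\theta$ and any $\varepsilon\ge k^{-a/4}$.

In case (i), $|\theta_0-\theta|\le Cm_0=o(\rho)$, so we may enlarge $\varepsilon$ and take $\Delta=0$.

In case (ii), $\theta_0(u)$ is the zero in $y$ of

$$\int M(|s|)\,(\pi_TF)(u+m_0s,y)\,ds\Big/\int M(|s|)\,ds .$$

This function converges to $\pi_TF$ in $C^2$, locally uniformly near the graph of $\theta$. By the implicit function theorem, $\Delta\to0$ in $C^2$ on compact subsets of $\mathcal V$. So the oscillation of $\Delta$ on $B(x,m)$ is $o(m)$. The kernel is radial, so the kernel mean of $\Delta-\Delta(x)$ is $o(m^2)$. This proves (H5). □

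**Proof of Theorem 4.** Uniformly in $x\in K$ and $m\in\mathcal M_n$, (H1) and (H2) hold, with

$$k\asymp nm^d\ge n^{ad},\qquad\rho\asymp\rho_m:=(nm^d)^{-1/2}+m^2 .$$

Also $n\mathcal G_u(m_0)\ge k^{1+ad/2}$ near $K$ for large $n$. So the proof of Proposition 1(ii) gives (H5) with a uniform $\varepsilon\to0$, and $\Omega_n$ holds w.h.p.

Condition on $T_l=x\in K$. One fixed design point does not affect (A1), (A2) or the pilot bound, and the other steps in the proof of Theorem 2 are conditional on the design. A union bound over the polynomially many pairs $(l,m)$ is therefore available. Outside an event of probability $O(n^{-2})$, Lemma A1 applies at all these pairs, both to the estimator and to the bootstrap.

By (W4), $D_n=0$. Also $\widetilde{RER}(T_l)=RER(T_l)(1+o(1))$. So the $l$th summands of $R(m)$ and $R^*(m)$ both equal

$$RER(T_l)\int|B_n+s_ny|\,d\Phi(y)+o(\rho_m),$$

uniformly, with $B_n$ and $s_n$ taken at $x=T_l$. Hence $R^*(m)-R(m)=o(\rho_m)$.

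The integral is at least $C'(|B_n|+s_n)$. By (A2) and Taylor's formula, w.h.p.,

$$B_n=\kappa m^2b(x)+o(\rho_m),\qquad\kappa=\int s_1^2M(|s|)\,ds\Big/\int M(|s|)\,ds .$$

The continuous function $|b|$ exceeds a positive constant on an open subset of $K$. Except with exponentially small probability, this subset contains at least $C'n$ design points. So $R(m)\ge C'\rho_m$ for all $m\in\mathcal M_n$, outside events of summable probability. This proves the first limit. The second follows from the first and the definition of $\hat m$. □

## References

1. Laksaci, A., Almanjahi, I.M. and Rachdi, M., 2025. Nonparametric functional least absolute relative error regression: Application to econophysics. Preprints, doi:10.20944/preprints202512.0947.v1.
2. Narula, S.C. and Wellington, J.F., 1977. Prediction, linear regression and the minimum sum of relative errors. Technometrics, 19(2), pp.185-190.
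3. Chen, K., Guo, S., Lin, Y. and Ying, Z., 2010. Least absolute relative error estimation. Journal of the American Statistical Association, 105(491), pp.1104-1112.
4. Gneiting, T., 2011. Making and evaluating point forecasts. Journal of the American Statistical Association, 106(494), pp.746-762.
5. de Myttenaere, A., Golden, B., Le Grand, B. and Rossi, F., 2016. Mean absolute percentage error for regression models. Neurocomputing, 192, pp.38-48.
6. Demongeot, J., Hamie, A., Laksaci, A. and Rachdi, M., 2016. Relative-error prediction in nonparametric functional statistics: Theory and practice. Journal of Multivariate Analysis, 146, pp.261-268.
7. Wu, C.F.J., 1986. Jackknife, bootstrap and other resampling methods in regression analysis. Annals of Statistics, 14(4), pp.1261-1295.
8. Mammen, E., 1993. Bootstrap and wild bootstrap for high dimensional linear models. Annals of Statistics, 21(1), pp.255-285.
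9. Härdle, W. and Marron, J.S., 1991. Bootstrap simultaneous error bars for nonparametric regression. Annals of Statistics, 19(2), pp.778-796.
10. Härdle, W. and Bowman, A.W., 1988. Bootstrapping in nonparametric regression: Local adaptive smoothing and confidence bands. Journal of the American Statistical Association, 83(401), pp.102-110.
11. Ferraty, F., Mas, A. and Vieu, P., 2007. Nonparametric regression on functional data: Inference and practical aspects. Australian & New Zealand Journal of Statistics, 49(3), pp.267-286.
12. Ferraty, F., Van Keilegom, I. and Vieu, P., 2010. On the validity of the bootstrap in non-parametric functional regression. Scandinavian Journal of Statistics, 37(2), pp.286-306.
13. Feng, X., He, X. and Hu, J., 2011. Wild bootstrap for quantile regression. Biometrika, 98(4), pp.995-999.
14. Wang, L., Van Keilegom, I. and Maidman, A., 2018. Wild residual bootstrap inference for penalized quantile regression with heteroscedastic errors. Biometrika, 105(4), pp.859-872.
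15. Hagemann, A., 2017. Cluster-robust bootstrap inference in quantile regression models. Journal of the American Statistical Association, 112(517), pp.446-456.
16. Petrov, V.V., 1995. Limit Theorems of Probability Theory. Oxford University Press.
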